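# Joint level spacings in the chiral Gaussian unitary ensemble: Telling the hard edge from the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single level spacing at the hard edge of the chiral Gaussian unitary ensemble is distributed almost like a bulk spacing, and depends only weakly on the number $\nu$ of zero modes. We ask how much more can be learned from the first $K$ spacings of one spectrum, taken jointly. We work in the microscopic limit with known mean spacing, at fixed $\nu\ge-1/2$ and with a fixed number $N_{\rm f}$ of flavours of fixed real masses. We prove that the best test between hard edge and bulk errs with probability $K^{-\psi_*+o(1)}$. The exponent $\psi_*\approx0.0549$ is the maximum of an elementary function and is the same for all parameters. In contrast, the error in deciding between two topological sectors stays bounded away from zero, even for $K=\infty$. The reason is an exact identity that trades zero modes for a translation of the spectrum, at the price of a bounded weight.

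## 1. Introduction

Level spacings are usually the first observable examined when a spectrum is compared with random matrix theory. In the bulk their distribution has been known since the work of Gaudin and Mehta [1]. In Quantum Chromodynamics (QCD), however, the interesting part of the Dirac spectrum is the hard edge at the origin. It is described by the chiral Gaussian unitary ensemble ($\chi$GUE) [2], whose individual eigenvalues respond strongly to the number $\nu$ of zero modes and to the $N_{\rm f}$ quark masses [3].

Akemann, Gorski and Kieburg [4] computed the distribution of each hard edge spacing $s_k=x_{k+1}-x_k$. Already for $k=1$ they found only percent-level deviations from the bulk, and very little dependence on the parameters. They concluded that spacings are a poor tool for recognising the edge. This conclusion concerns one spacing at a time. The spacings of a spectrum are correlated over long distances, so their joint distribution could contain much more information. Given the first $K$ spacings of a single spectrum, how reliably can one tell the hard edge from the bulk, and can one read off the topology? We are not aware of an earlier treatment of either question.

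We answer both in the microscopic limit. Throughout, the asymptotic mean spacing is known, and $\nu\ge-1/2$, $N_{\rm f}$ and the real masses $m=(m_1,\dots,m_{N_{\rm f}})$ are fixed. For hard edge against bulk, the smallest possible sum of the two error probabilities is
$$K^{-\psi_*+o(1)},\qquad \psi_*=\max_{0\le u\le1}\psi(u)\approx0.0549,\tag{1}$$
as $K\to\infty$, where
$$\psi(u)=\frac{3u}{16}-\frac{\arcsin u}{4\pi}-\frac{\arcsin^2u}{4\pi^2}.\tag{2}$$
The function $\psi$ also gives the leading term of every Rényi divergence of order between 0 and 1.

For the topology, let $P^\infty_{\nu,m}$ be the law of the whole infinite sequence of spacings. We show that, with a finite constant $C$ depending on the parameters,
$$P^\infty_{\nu,m}\le C\,P^\infty_{\nu',m'}\qquad\text{whenever}\quad \nu+N_{\rm f}<\nu'+N_{\rm f}'.\tag{3}$$
Thus, with positive probability, all spacings in the higher sector form an exact sample from the lower one. This holds although the eigenvalues themselves determine $\nu+N_{\rm f}$ almost surely.

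The closest earlier work known to us concerns the Shannon and Rényi mutual information of critical spin chains. Alcaraz and Rajabpour [5] studied its universal logarithm numerically, and Stéphan [6] derived it for the free boson by field theory. That is a different quantity, and the derivation assumes that the particles may be replaced by a Gaussian field. The same replacement predicts (2). Central limit theorems such as [7,8] do not justify it here. They do not control events of probability $K^{-c}$, and they leave open whether the microscopic arrangement of the eigenvalues carries further information.

We settle the first point by a change of variables going back to Johansson [7], see also [9]. For the second we use an exact ratio of joint densities, obtained from the classical splitting into even and odd functions [1,10]. The proof of (3) rests on results of Bufetov [11] and of Molag and Stevens [12] on conditional measures.

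Section 2 fixes the definitions. In Section 3 we prove (3) and reduce the remaining problem to $\nu=-1/2$, $N_{\rm f}=0$. Section 4 contains the identities and estimates at finite matrix dimension, from which (1) follows in Section 5. We conclude in Section 6. The Appendix bounds the finite-size error.

## 2. Joint Spacing Distributions and their Overlap

We use units in which the asymptotic mean spacing is $\pi$. The quenched hard edge spectrum $0<x_1<x_2<\dots$ and the bulk spectrum are the determinantal processes $\mathbb P_\nu$ and $\mathbb Q$ with kernels
$$\mathcal K_\nu(x,y)=\sqrt{xy}\int_0^1tJ_\nu(tx)J_\nu(ty)\,dt,\qquad \mathcal K_{\rm sine}(x,y)=\frac{\sin(x-y)}{\pi(x-y)}.\tag{4}$$
For a determinantal process with Hermitian kernel $\mathcal K$, the number of points in a bounded set is a sum of independent Bernoulli variables [13]. Hence Bernstein's inequality applies, and the set is empty with probability at most $e^{-\text{mean}}$. Moreover, Hadamard's inequality gives
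$$\mathbb E\prod_j(1+g(x_j))\le\exp\int g(x)\mathcal K(x,x)\,dx\qquad(g\ge0).\tag{5}$$

At finite matrix dimension each flavour contributes a factor $x_j^2+m_f^2=x_j^2(1+m_f^2/x_j^2)$ per eigenvalue. We define the unquenched process by the microscopic form of this identity,
$$\mathbb P_{\nu,m}(dx)\propto\prod_{f=1}^{N_{\rm f}}\prod_j\Big(1+\frac{m_f^2}{x_j^2}\Big)\,\mathbb P_{\hat\nu}(dx),\qquad\hat\nu=\nu+N_{\rm f}.\tag{6}$$
It is normalisable by (5).

Let $P^K_{\nu,m}$ be the law of $(s_1,\dots,s_K)$, where we drop $m$ in the quenched case. The law of $K$ consecutive bulk spacings is
$$Q^K(A)=\frac{\pi}{|I|}\,\mathbb E_{\mathbb Q}\,\#\{\text{points in }I\text{ whose next }K\text{ spacings lie in }A\},\tag{7}$$
for any bounded interval $I$.

For two finite measures $\alpha,\beta$ with densities $p,q$ we set
$$\mathcal O(\alpha,\beta)=\int\min(p,q),\qquad H_u(\alpha,\beta)=\int p^{1-u}q^u,\quad0<u<1.\tag{8}$$
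For probability measures, the overlap $\mathcal O$ is the minimal sum of the two error probabilities of a test. Following Chernoff [14], we compute it through $H_u$.

The integral $H_u$ is monotone and homogeneous in each argument. It cannot decrease when the same, possibly randomised, map is applied to both measures. By Hölder's inequality, adding a measure of mass $\epsilon$ to $\alpha$ or to $\beta$ raises it by at most $\epsilon^{1-u}|\beta|^u$ or $|\alpha|^{1-u}\epsilon^u$, respectively, where $|\cdot|$ is the total mass.

Constants $c,C>0$ may depend on all fixed parameters. A quantity is *negligible* if it is $O(K^{-M})$ for every $M$, and *moderate* if it is bounded by a fixed power of $\log K$. We write $\alpha\preceq\alpha'$ if $\alpha\le K^{o(1)}\alpha'+\varepsilon$ for a measure $\varepsilon$ of negligible mass. For measures of at most polynomial mass, it follows that
$$\alpha\preceq\alpha',\ \beta\preceq\beta'\quad\Longrightarrow\quad H_u(\alpha,\beta)\le K^{o(1)}H_u(\alpha',\beta')+\text{negligible}.\tag{9}$$

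## 3. Transition between Topological Sectors

### 3.1. Conditional distribution of the smallest eigenvalues

We say that a finite measure on increasing sequences is *of type $\nu$* if two conditions hold. First, $x_j/j\to\pi$ almost everywhere. Second, for all large $n$, the conditional density of $x_1,\dots,x_n$ given the other points is proportional to
$$\Delta_n(\{x^2\})^2\prod_{i\le n}x_i^{2\nu+1}\prod_{i\le n<j}\Big(1-\frac{x_i^2}{x_j^2}\Big)^2,\qquad0<x_1<\dots<x_n<x_{n+1}.\tag{10}$$
Here $\Delta_n$ is the Vandermonde determinant.

We use two published results, both valid for $\nu>-1$ and originally stated for the variables $x_j^2$.

- Under $\mathbb P_\nu$, given the points in $(R,\infty)$, the number $n$ of remaining points is determined, and their density is (10) restricted to $x_n\le R$ [11].
- For every increasing sequence with $x_j/j\to\pi$, the kernel of this $n$-point ensemble converges to $\mathcal K_\nu$ as $R\to\infty$, locally uniformly on $(0,\infty)^2$. The growth condition holds $\mathbb P_\nu$-almost surely [12, Theorem 1.1 and Proposition 2.1].

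Letting $R\uparrow x_{n+1}$ through rational values shows that $\mathbb P_\nu$ is of type $\nu$. By continuity in $R$, the kernel of (10) also tends to $\mathcal K_\nu$ as $n\to\infty$.

Now take any measure of type $\nu$ and a continuous $g\ge0$ with compact support in $(0,\infty)$. The conditional expectation of $\exp(-\sum_jg(x_j))$ given $(x_j)_{j>n}$ is a Fredholm determinant, and it converges to the expectation under $\mathbb P_\nu$. By dominated convergence, *every finite measure of type $\nu$ is a multiple of $\mathbb P_\nu$.*

### 3.2. Zero modes as a translation

Let $-1/2\le\nu<\nu'$ and define
$$\delta=\frac\pi2(\nu'-\nu),\qquad S(t)=\sum_je^{-tx_j},\qquad S_*(t)=\frac{\nu'e^{-\delta t}-\nu}{1-e^{-2\delta t}}.\tag{11}$$
This choice of $\delta$ ensures $S_*(t)=1/(\pi t)+O(1)$ as $t\to0$. We consider the functional
$$\Phi(x)=\int_0^\infty\frac{1-e^{-2\delta t}}{t}\Big[(S(t)-S_*(t))^2-\mathbf 1_{t>1}S_*(t)^2\Big]dt.\tag{12}$$

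Draw $x'$ from $\mathbb P_{\nu'}$ and restrict to the event $x_1'>\delta$, which has positive probability by (10). Put $x_j=x_j'-\delta$. The counting function $\mathcal N$ of $x'$ satisfies $\mathbb E(\mathcal N(y)-y/\pi)^2\le C\log(2+y)$ [8], and
$$e^{-\delta t}S(t)-\frac1{\pi t}=t\int_0^\infty e^{-ty}\Big(\mathcal N(y)-\frac y\pi\Big)dy.$$
Hence $S-S_*\in L^2(0,1)$ almost surely. Since $S$ decays exponentially at large $t$, the functional $\Phi(x)$ is almost surely finite.

Next we bound $\Phi$ from below in terms of $U=\sum_j(x_j')^{-2}$. Since $\int_0^1tS(t)\,dt\ge cU$, the Cauchy–Schwarz inequality shows that the range $t<1$ contributes at least $cU^2-C$. For $t>1$ the integrand equals
$$t^{-1}\big[(1-e^{-2\delta t})S^2+2\nu S-2\nu'e^{-\delta t}S\big].$$
We insert $S^2\ge\sum_je^{-2tx_j}$ and use $\int_1^\infty e^{-tx}dt/t=\log_+(1/x)+O(e^{-x})$. This range then contributes at least $(2\nu+1)\sum_j\log_+(1/x_j)-CU$. Altogether,
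$$\Phi(x)\ge cU^2+(2\nu+1)\sum_j\log_+\frac1{x_j}-C.\tag{13}$$
In particular, $e^{-\Phi}$ is bounded.

Finally we vary $x_1,\dots,x_n$ with the other points fixed. This changes $S$ by $O(t)$ at small $t$, so the change in (12) may be integrated term by term. Frullani's formula $\int_0^\infty(e^{-ta}-e^{-tb})dt/t=\log(b/a)$ yields
$$e^{\Phi}\propto\prod_{i,j\le n}\frac{x_i+x_j+2\delta}{x_i+x_j}\ \prod_{i\le n}\frac{(x_i+\delta)^{2\nu'}}{x_i^{2\nu}}\prod_{i\le n<j}\Big(\frac{x_i+x_j+2\delta}{x_i+x_j}\,\frac{x_j^2}{(x_j+\delta)^2}\Big)^2.\tag{14}$$
This is exactly the density (10) for $(\nu',x')$ divided by the one for $(\nu,x)$. After weighting by $e^{-\Phi}$, the law of $x$ is therefore a non-zero finite measure of type $\nu$. By Section 3.1, *the translate of $\mathbb P_\nu$ by $\delta$ equals*
$$\text{const}\cdot\mathbf 1_{x_1'>\delta}\;e^{-\Phi(x'-\delta)}\,\mathbb P_{\nu'}(dx').\tag{15}$$

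### 3.3. Flavours and reduction to $\nu=-1/2$

We apply (13) and (15) with $\hat\nu$ in place of $\nu$. The logarithm of the flavour factor in (6) is at most $2N_{\rm f}\sum_j\log_+(1/x_j)+CU$, and $2\hat\nu+1\ge2N_{\rm f}$. Thus, for every $\nu'>\hat\nu$,
$$\big(\text{translate of }\mathbb P_{\nu,m}\text{ by }\pi(\nu'-\hat\nu)/2\big)\ \le\ Ce^{-cU^2}\,\mathbb P_{\nu'}.\tag{16}$$
The flavour factor is also at least 1, so $\mathbb P_{\hat\nu'}\le C\,\mathbb P_{\nu',m'}$. Since a translation leaves all spacings unchanged, we have obtained our first main result.

*For $\nu,\nu'\ge-1/2$ and arbitrary real masses, inequality (3) holds. In particular every $P^\infty_{\nu,m}$ dominates a positive multiple of $P^\infty_{-1/2}$, so the overlap of any two sectors is bounded below uniformly in $K\le\infty$.*

The eigenvalues behave differently. Under $\mathbb P_{\hat\nu}$ one has $\mathbb E\mathcal N(y)=y/\pi-\hat\nu/2+o(1)$ [15]. The bound $|\mathcal K_{\hat\nu}(x,y)|\le C/|x-y|$ shows that the linear statistic
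$$\frac1{\log R}\int_1^R\Big(\mathcal N(y)-\frac y\pi\Big)\frac{dy}{y}$$
has variance $O(1/\log R)$. Along a subsequence it therefore converges to $-\hat\nu/2$ almost surely, and by (6) the same holds with flavours.

We also need a bound in the opposite direction. Choose an integer $\ell\ge1$ with $\nu'=2\ell-1/2>\hat\nu$. To $x'\sim\mathbb P_{\nu'}$ we add points $0<z_1<\dots<z_\ell<x_1'$ with the weight
$$\Delta_\ell(\{z^2\})^2\prod_{i,j}\big(1-z_i^2/x_j'^2\big)^2\,dz.$$
The resulting measure is finite, since $x_1'$ has all moments. As $2\nu'+1=4\ell$, it is of type $-1/2$, and hence a multiple of $\mathbb P_{-1/2}$.

On the region $z_\ell^2\le1/(2U)$ the double product is at least $4^{-\ell}$. Integrating over this region shows that, under $\mathbb P_{-1/2}$, the law of $(x_{\ell+1},x_{\ell+2},\dots)$ is at least $cU^{-\ell(2\ell-1)/2}\,\mathbb P_{\nu'}$. Up to a constant, this dominates the right-hand side of (16). Writing $P^{K,\ell}_{-1/2}$ for the law of $(s_{\ell+1},\dots,s_{\ell+K})$, we arrive at
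$$c\,P^K_{-1/2}\le P^K_{\nu,m}\le C\,P^{K,\ell}_{-1/2},\tag{17}$$
with constants independent of $K$.

## 4. Analysis at Finite Matrix Dimension

From now on $u\in(0,1)$ is fixed. We set $N=K^d$, with a large fixed integer $d$, and $L=\exp\sqrt{\log K}$. Thus $L=K^{o(1)}$, while any moderate quantity divided by $L$ tends to zero.

### 4.1. Three log-gases on the circle

Let $\mathbb Q_N$ be the circular unitary ensemble with $2N$ angles. Let $\mathbb P_N^\pm$ be the ensembles of $N$ angles in $(0,\pi)$ with densities proportional to
$$\prod_{i<j}(\cos\theta_i-\cos\theta_j)^2\prod_j(1\mp\cos\theta_j).\tag{18}$$
With $k_N(\theta)=\sin(N\theta)/(2\pi\sin(\theta/2))$, their kernels are $k_N(\theta-\vartheta)$ and $k_N(\theta-\vartheta)\mp k_N(\theta+\vartheta)$, respectively.

Consider the window $W=\{|\theta|\le4K/N\}$ in the variable $x=N\theta$. There, $\mathbb Q_N$ and $\mathbb P_N^-$ differ from $\mathbb Q$ and $\mathbb P_{-1/2}$ in total variation by at most
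$$\varepsilon_N=CK^3/N,\tag{19}$$
see the Appendix. We choose $d$ so large that $\varepsilon_N^{\min(u,1-u)/2}\le K^{-2}$. Errors of mass $O(\sqrt{\varepsilon_N})$ then change $H_u$ by at most $K^{-2+o(1)}$, which is irrelevant because $\psi<1$.

All three densities are proportional to $\exp\big(\kappa\iint_{\theta\ne\vartheta}\log|e^{i\theta}-e^{i\vartheta}|\,d\mu\,d\mu\big)$, where
$$\mathbb Q_N:\ \ \kappa=1,\ \ \mu=\sum_j\delta_{\theta_j};\qquad\mathbb P_N^\pm:\ \ \kappa=\tfrac12,\ \ \mu=\sum_j(\delta_{\theta_j}+\delta_{-\theta_j})\pm\tfrac12(\delta_0-\delta_\pi).\tag{20}$$
In each case $\mu$ has total mass $2N$. We put $h(\theta)=\mu([0,\theta])-N\theta/\pi$ on $[0,2\pi)$ and extend it periodically.

By the explicit kernels, the number of angles in $[0,\theta]$ has mean $N\theta/\pi+O(\log N)$ and variance $O(\log N)$. Bernstein's inequality on a grid of mesh $1/N$ then shows that the event
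$$\mathcal A=\{\|h\|_\infty\le\log^2K\}\tag{21}$$
fails only with negligible probability.

### 4.2. Ratio of the joint densities

In the variable $a=\tan(\theta/2)$, the ensemble $\mathbb Q_N$ has density proportional to $\Delta_{2N}(\{a\})^2\prod_j(1+a_j^2)^{-2N}$. The ensembles $\mathbb P_N^\mp$ have the same weight on $(0,\infty)$, with $\Delta_N(\{a^2\})^2$ and $\Delta_N(\{a^2\})^2\prod_ja_j^2$, respectively, in place of $\Delta_{2N}(\{a\})^2$.

For ordered variables the normalisations are Hankel determinants of moments. As the weight is even, the determinant for $\mathbb Q_N$ splits into an even and an odd block. It thus equals $4^N$ times the product of the other two.

Restrict $\mathbb Q_N$ to configurations with $N$ positive points $a_j$ and $N$ negative points $-b_j$. Its density with respect to $\mathbb P_N^-(da)\,\mathbb P_N^+(db)$ is then
$$\mathcal R=\prod_{i,j=1}^N\frac{(a_i+b_j)^2}{(a_i+a_j)(b_i+b_j)}\ \prod_{j=1}^N\frac{a_j}{b_j},\tag{22}$$
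where the diagonal terms have absorbed $4^{-N}$. Frullani's formula gives the exact identity
$$\log\mathcal R=\int_{\mathbb R}\big(X(\tau)^2-X(\tau)\big)d\tau,\qquad X(\tau)=\sum_j\Big(e^{-a_je^{-\tau}}-e^{-b_je^{-\tau}}\Big).\tag{23}$$

For $|\tau|\le\log(NL)$ we write the integrand as $(X-\frac12)^2-\frac14$. For the other $\tau$ we use
$$X^2-X\ge-\operatorname{dist}(X,\mathbb Z),\qquad|e^{-v}-\mathbf 1_{v<1}|\le\min(v,1/v).$$
Their contribution is then at least $-\sum g(\theta_j)$, where the sum runs over both ensembles and $g(\theta)=\min\big(2,4/(NL\sin\theta)\big)$.

The level densities are at most $2N/\pi$, so $\mathbb E\sum g(\theta_j)\le C\log K/L$. For $\lambda=\frac14\log L$ we have $e^{\lambda g}-1\le\sqrt L\,g$, and (5) gives $\mathbb E\exp(\lambda\sum g(\theta_j))\le2$. Hence $\sum g(\theta_j)$ exceeds $\log^{3/4}K$ only with negligible probability. Outside an event of negligible $\mathbb P_N^-\otimes\mathbb P_N^+$-probability, we obtain
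$$\log\mathcal R\ge\int_{|\tau|\le\log N}\big(X(\tau)-\tfrac12\big)^2d\tau-\tfrac12\log N-o(\log K).\tag{24}$$

### 4.3. Gaussian approximation of smooth linear statistics

For a real function $f$ on the circle, let $\tilde f$ be its conjugate function, with Fourier coefficients $-i\operatorname{sgn}(k)\hat f_k$. For $\mathbb P_N^\pm$ all test functions are taken to be even. With $v=(\theta-\vartheta)/2$ we set
$$Y(f)=\kappa\int f\,dh=-\kappa\int f'h\,d\theta,\qquad\langle f,g\rangle=\frac1{2\pi}\int g\tilde f'\,d\theta,\tag{25}$$
and recall that
$$\langle f,f\rangle=\sum_k|k||\hat f_k|^2=\frac1{16\pi^2}\iint\frac{(f(\theta)-f(\vartheta))^2}{\sin^2v}\,d\theta\,d\vartheta.$$
We call a smooth $f$ *admissible* if, for a moderate $A\ge1$,
$$|f^{(r)}|+|\tilde f^{(r)}|\le Aw^{-r}\quad(0\le r\le3),\qquad w(\theta)=\frac LN+|\sin\theta|.\tag{26}$$
Within a family of functions, $A$ is always the same.

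Let $f$ be admissible and $\xi=-\tilde f/2$. We move all angles by the diffeomorphism $T(\theta)=\theta+\xi(\theta)/N$. For even $f$ it is odd and fixes $0$ and $\pi$. By (20), the logarithm of the ratio of the new to the old joint density, Jacobian included, is
$$\kappa\iint\Lambda\,d\mu\,d\mu+O(A/L),\qquad\Lambda(\theta,\vartheta)=\log\frac{\sin\big((T(\theta)-T(\vartheta))/2\big)}{\sin v}.$$
The diagonal supplies the Jacobian, and the error accounts for the diagonal terms of the two fixed charges.

Put $D=(\xi(\theta)-\xi(\vartheta))/(2N\sin v)$, $w_1=w(\theta)$ and $w_2=w(\vartheta)$. For $|v|\le\pi/2$ we have
$$|\partial_\theta^i\partial_\vartheta^jD|\le\frac{CA}{Nw_1^iw_2^j(w_1+w_2)},\qquad i,j\in\{0,1\}.\tag{27}$$
Indeed, if $|\theta-\vartheta|\le\frac12\max(w_1,w_2)$, then $w$ is comparable to $w_1$ along the whole segment, and one writes the divided difference as an average of $\xi'$. Otherwise $|\sin v|\ge c(w_1+w_2)$, and one differentiates directly.

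In particular $D=O(A/L)$. The kernel $\Lambda$ is a smooth function of $(D,v)$, with $\Lambda=D\cos v-D^2/2+O(D^3)$. By (27), each of the quantities
$$N^2|D|^3,\qquad N|\partial_\theta(\Lambda-D\cos v)|,\qquad|\partial_\theta\partial_\vartheta\Lambda|$$
is at most $CA^3N^{-1}(w_1w_2)^{-3/2}$. Each therefore has double integral $O(A^3/L)$.

We now insert $d\mu=(N/\pi)d\theta+dh$, integrate by parts in each factor $dh$, and use
$$\int(\xi(\theta)-\xi(\vartheta))\cot v\,d\vartheta=-2\pi\tilde\xi(\theta).$$
On $\mathcal A$, the terms with no, one and two factors $dh$ give $-2\langle\xi,\xi\rangle$, $-2\int\tilde\xi\,dh$ and $0$, up to errors $O(A^3\log^4K/L)$. Since $\tilde\xi=f/2+\text{const}$, the logarithm of the density ratio is
$$-Y(f)-\frac\kappa2\langle f,f\rangle+O\Big(\frac{A^3\log^4K}{L}\Big).\tag{28}$$

For a second admissible function $g$ we have
$$|g\circ T-g-g'\xi/N|\le\frac{CA^3}{N^2w^2},\qquad|(g\circ T-g)'|\le\frac{CA^2}{Nw^2}.$$
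On $\mathcal A$, the map $T$ thus changes $Y(g)$ by
$$\frac\kappa\pi\int g'\xi\,d\theta+O\Big(\frac{A^3\log^2K}L\Big)=\kappa\langle f,g\rangle+O\Big(\frac{A^3\log^2K}L\Big).\tag{29}$$

Take admissible $f_1,\dots,f_n$ and $0<\eta\le1$, with $n$ and $1/\eta$ moderate. Let $\mathbf Y$ be the vector $(Y(f_i))_i$ plus independent centred Gaussian noise of variance $\eta^2$ in each entry. Let $\gamma$ denote the centred Gaussian law, and its density, with covariance
$$\Sigma_{ij}=\kappa\langle f_i,f_j\rangle+\eta^2\delta_{ij}.$$
The norms of $\Sigma$ and $\Sigma^{-1}$ are moderate, and so are the $Y(f_i)$ on $\mathcal A$. Hence there is a ball $\mathcal B$ of moderate radius whose complement is negligible both for $\gamma$ and for $\mathbf Y$.

For an event $G$, let $p_G(y)$ be the density of the measure $\operatorname{Prob}(G,\mathbf Y\in dy)$. Given $y,y'\in\mathcal B$, put $\lambda=\Sigma^{-1}(y'-y)$ and apply the map $T$ belonging to $f=\sum_i\lambda_if_i$, while replacing $y$ by $y'$. By (29) the noise is shifted by $\eta^2\lambda$, up to a moderate multiple of $1/L$. Together with (28), the logarithm of the joint density of the angles and $\mathbf Y$ changes on $\mathcal A$ by
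$$-\lambda\cdot y-\tfrac12\lambda\cdot\Sigma\lambda+o(1)=\log\frac{\gamma(y')}{\gamma(y)}+o(1).$$
If $G$ is invariant under all these maps $T$, it follows that
$$\frac{p_G(y')}{\gamma(y')}\ge\frac12\,\frac{p_{G\cap\mathcal A}(y)}{\gamma(y)},\qquad y,y'\in\mathcal B.\tag{30}$$
Averaging over $y'$ or over $y$ with the weight $\gamma$ gives, on $\mathcal B$,
$$p_{G\cap\mathcal A}\le3\operatorname{Prob}(G)\,\gamma,\qquad p_G\ge\tfrac12\operatorname{Prob}(G\cap\mathcal A,\ \mathbf Y\in\mathcal B)\,\gamma.$$
Taking for $G$ the whole space, we obtain
$$\operatorname{Law}(\mathbf Y)\preceq\gamma\preceq\operatorname{Law}(\mathbf Y).\tag{31}$$
If all $\tilde f_i$ vanish on $W$, then $T$ is the identity there. In that case $G$ may be any event depending only on the configuration $\theta_W$ inside the window, and
$$\operatorname{Law}(\theta_W)\otimes\gamma\preceq\operatorname{Law}(\theta_W,\mathbf Y).\tag{32}$$

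## 5. Asymptotic Analysis for Many Spacings

### 5.1. Spectral densities on a logarithmic scale

For $f(\theta)=F(\tan(\theta/2))$ we define the dilations
$$f^\tau(\theta)=F\big(e^{-\tau}\tan(\theta/2)\big)=f\circ M_\tau(\theta).\tag{33}$$
The derivative of the Möbius map $M_\tau$ is a Poisson kernel, so $|M_\tau^{(r)}|\le C(e^{-|\tau|}+|\sin\theta|)^{-r}$ for $1\le r\le3$. Conjugation commutes with $M_\tau$ up to an additive constant, which vanishes for even $f$. Consequently, if $f$ is smooth and $f,\tilde f$ have moderate $C^3$ norms, then $f^\tau$ is admissible for $|\tau|\le\log(N/L)$.

The form
$$\langle f,f\rangle=\frac1{4\pi^2}\iint\Big(\frac{F(a)-F(b)}{a-b}\Big)^2da\,db$$
is invariant under dilations. We can therefore write $\kappa\langle f^\tau,f^{\tau'}\rangle=\int e^{i\omega(\tau-\tau')}\sigma(\omega)\,d\omega/2\pi$. To find $\sigma$, we pass to logarithmic variables on both half-lines and use
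$$\int_{\mathbb R}\frac{\sin^2(\omega s/2)}{\sinh^2(s/2)}ds=2\pi\omega\coth\pi\omega-2,\qquad\int_{\mathbb R}\frac{\sin^2(\omega s/2)}{\cosh^2(s/2)}ds=2-\frac{2\pi\omega}{\sinh\pi\omega}.$$
With $\hat g(\omega)=\int e^{-i\omega s}\partial_sF(e^s)\,ds$, the result is
$$\sigma_{\rm edge}(\omega)=|\hat g(\omega)|^2\,\frac{\tanh(\pi\omega/2)}{2\pi\omega},\qquad\sigma_{\rm bulk}(\omega)=|\hat g(\omega)|^2\,\frac{\coth\pi\omega}{2\pi\omega}.\tag{34}$$
The first formula is for even $F$ and $\kappa=1/2$. The second is for $F$ compactly supported in $(0,\infty)$ and $\kappa=1$. Their ratio is independent of $F$:
$$\varrho(\omega)=\tanh(\pi\omega/2)\tanh(\pi\omega)=1-\frac1{\cosh\pi\omega}.\tag{35}$$
Edge and bulk thus differ by the same finite amount on every logarithmic scale. This is the origin of the power law in (1).

All integrals that we need reduce to
$$\phi(c)=-\frac1{2\pi}\int_{\mathbb R}\log\Big(1-\frac{c}{\cosh^2(\pi\omega/2)}\Big)d\omega=\frac2{\pi^2}\arcsin^2\sqrt c,\qquad0\le c\le1.\tag{36}$$
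This is checked by differentiating in $c$ and substituting $y=\tanh(\pi\omega/2)$. From $\cosh\pi\omega=2\cosh^2(\pi\omega/2)-1$ and $\arcsin\sqrt{(1+u)/2}=\pi/4+\frac12\arcsin u$, we find
$$\frac1{4\pi}\int_{\mathbb R}\big[\log(1-u+u\varrho)-u\log\varrho\big]d\omega=\frac{3u+1}{16}-\frac12\phi\Big(\frac{1+u}2\Big)=\psi(u).\tag{37}$$
The symbol (35) and the number $3/16$ are also known from persistence problems [16].

We will use the two ranges of scales
$$I_1=\Big[\log\frac LN,\ \log\frac K{LN}\Big],\qquad I_2=\Big[\log\frac{KL}N,\ \log\frac NL\Big],\tag{38}$$
which lie inside and outside the window, respectively. Their lengths are $|I_1|\sim\log K$ and $|I_2|\sim(2d-1)\log K$.

### 5.2. Upper bound

Fix a non-zero $F\in C_c^\infty(1,2)$ and a constant $\eta\in(0,1)$, and let $\tau_i$ run through $\eta\mathbb Z\cap I_1$. From $K$ given spacings we form the statistics
$$V_i=\sum_{j=1}^Kf^{\tau_i}\Big(\frac{s_1+\dots+s_j}N\Big)-\frac N\pi\int f^{\tau_i}d\theta.\tag{39}$$
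Adding independent Gaussian noise of variance $\eta^2$ to each entry gives a vector $\mathbf V$.

Suppose the spacings are those following an angle $\theta_*\in[0,C\log^2K/N]$ of a configuration in $\mathcal A$, multiplied by $N$. The angles involved lie in $W$, and they include all angles in the supports of the shifted test functions. Therefore
$$V_i=\int f^{\tau_i}(\theta-\theta_*)\,dh(\theta)=\int f^{\tau_i}dh+O\Big(\frac{\log^4K}L\Big),$$
since the shift costs at most $\theta_*\|h\|_\infty\|(f^{\tau_i})''\|_1$. For $\mathbb Q_N$ the main term is $Y(f^{\tau_i})$. For $\mathbb P_N^-$ it is $Y$ of the even extension of $f^{\tau_i}$. The error changes the density of the noise by a factor $1+o(1)$, outside a set of negligible mass.

For $P^{K,\ell}_{-1/2}$ we apply this with $\theta_*=\theta_{\ell+1}$, using the coupling (19). For $Q^K$ we use (7) with $I=[0,1]$. On $\mathcal A$ there are $O(\log^2K)$ possible starting points in $I$. By the Cauchy–Schwarz inequality, failure of $\mathcal A$ or of the coupling contributes a mass $O(\sqrt{\varepsilon_N})$. Up to such errors, (31) gives $\operatorname{Law}(\mathbf V)\preceq\gamma_{\rm edge}$ in the first case and $\operatorname{Law}(\mathbf V)\preceq\gamma_{\rm bulk}$ in the second. By (9) and (17),
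$$H_u(P^K_{\nu,m},Q^K)\le K^{o(1)}\,\frac{(\det\Sigma_{\rm edge})^{u/2}(\det\Sigma_{\rm bulk})^{(1-u)/2}}{\det\big(u\Sigma_{\rm edge}+(1-u)\Sigma_{\rm bulk}\big)^{1/2}}+K^{-1}.$$

Both covariances are Toeplitz matrices. Their symbols
$$\eta^2+\eta^{-1}\sum_{k\in\mathbb Z}\sigma(\omega+2\pi k/\eta),\qquad|\omega|\le\pi/\eta,$$
are continuous and positive, and we denote their ratio by $\varrho_\eta$. By Szegő's first theorem [17], the logarithm of such a determinant, divided by its dimension, converges to the mean of the logarithm of the symbol. The ratio of determinants is thus $K^{-\psi_\eta+o(1)}$, with
$$\psi_\eta=\frac1{4\pi}\int_{-\pi/\eta}^{\pi/\eta}\big[\log(1-u+u\varrho_\eta)-u\log\varrho_\eta\big]d\omega.$$
The integrand is non-negative. Since $\hat g$ is entire and rapidly decreasing on the real line, $\varrho_\eta\to\varrho$ almost everywhere as $\eta\to0$. Fatou's lemma and (37) yield
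$$H_u(P^K_{\nu,m},Q^K)\le K^{-\psi(u)+o(1)}.\tag{40}$$

### 5.3. Lower bound

We now show that no other statistic does better. Let $f_0(\theta)=\exp(-|\tan(\theta/2)|)$, and put $Z^\pm(\tau)=Y(f_0^\tau)$ in the two independent ensembles $\mathbb P_N^\pm$. Because of the fixed charges in (20), the integrand of (24) is the square of
$$X(\tau)-\tfrac12=Z^-(\tau)-Z^+(\tau).$$
For $f_0$ one has $|\hat g|^2=|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega$. The Gaussian counterpart of $Z^\pm$ is therefore the stationary process $\mathcal Z$ with spectral density
$$\sigma_{\rm edge}(\omega)=\frac1{4\cosh^2(\pi\omega/2)}.\tag{41}$$
We write $Z_j^\pm$ and $\mathcal Z_j$ for the restrictions to $I_j$, regarded as elements of $L^2(I_j)$.

The function $f_0$ has a kink, so we regularise it before applying Section 4.3. It is Lipschitz on the circle and smooth on $[0,2\pi]$. Hence $\tilde f_0$ is odd, $\tilde f_0'\in L^4$, and $\tilde f_0^{(r)}(\theta)=O(|\theta|^{-r})$.

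Put $\eta=\log^{-3}K$. Let $\chi$ be an even smooth cutoff on the scale $\eta^4$, equal to 0 for $|\theta|\le\eta^4$ and to 1 for $2\eta^4\le|\theta|\le\pi$. Define an even function $f$ by $\tilde f=\chi\tilde f_0$. Then $f$ and $\tilde f$ have moderate $C^3$ norms, and Hölder's inequality gives
$$\|(f-f_0)'\|_2=\|((1-\chi)\tilde f_0)'\|_2\le C\eta.$$
For $\tau\in I_2$, the map $M_\tau$ sends $W$ into $|\theta|\le C/L$. Thus the conjugate of $f^\tau$ vanishes on $W$, as required for (32).

On each $I_j$ take a grid $\tau_i$ of mesh $\eta$. Let $\mathbf Y_j^\pm$ be the noisy vector of Section 4.3 for the functions $f^{\tau_i}$, regarded as a step function on $I_j$. For $|\tau-\tau_i|\le\eta$, the difference $f_0^\tau-f^{\tau_i}$ is $O(\eta)$ both in total variation and in the norm $\langle\cdot,\cdot\rangle^{1/2}$, because both norms are Möbius invariant. This has two consequences, each valid outside an event of negligible probability:

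- By (21) and (25), $\|Z_j^\pm-\mathbf Y_j^\pm\|\le1$.
- The step function with law $\gamma$ lies within distance 1 of $\mathcal Z_j$, when both are built from the same Gaussian field. Indeed, their difference is Gaussian with mean square norm $O(\eta^2\log K)$, so Gaussian concentration applies.

We also introduce
$$\zeta^\pm(\tau)=-\frac12\int_W(f_0^\tau)'\,h\,d\theta,\qquad\tau\in I_1.$$
It depends only on the angles in $W$. The variation of $f_0^\tau$ outside $W$ is at most $2e^{-2L}$, so $\|\zeta^\pm-Z_1^\pm\|\le1$ on $\mathcal A$.

For fixed $t\in(0,1)$ and $B>0$ define
$$J=\min\big(e^{t\mathcal E},K^B\big),\qquad\mathcal E(z_1^-,z_1^+,z_2^-,z_2^+)=\|z_1^--z_1^+\|^2+\|z_2^--z_2^+\|^2.\tag{42}$$
Since $J\le K^B$, negligible measures contribute negligibly to its integrals. Since $\log J$ is Lipschitz with constant $O(\sqrt{\log K})$, moving the arguments by $O(1)$ changes $J$ only by a factor $K^{o(1)}$. Both properties pass to
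$$\bar J(z)=\mathbb E\,J(z,\mathcal Z_1^+,\mathcal Z_2^-,\mathcal Z_2^+),$$
where the $\mathcal Z_j^\pm$ are mutually independent copies of the $\mathcal Z_j$.

Let $G$ be any event determined by the positive angles in $W$. By (22) and (24),
$$\mathbb Q_N(G)\ge\mathbb E[\mathcal R\mathbf 1_G]\ge K^{-o(1)}N^{-1/2}\,\mathbb E\big[J(\zeta^-,\zeta^+,\mathbf Y_2^-,\mathbf Y_2^+)\mathbf 1_G\big]-\text{negligible}.$$
Applying (32) to both ensembles replaces $\mathbf Y_2^\pm$ by $\mathcal Z_2^\pm$, independent of the two windows. Next we replace $\zeta^+$ by $\mathbf Y_1^+$ and then, using (31), by $\mathcal Z_1^+$. All errors are uniform in $G$. As measures on the configurations in the positive half of the window, we obtain
$$N^{-1/2}\,\bar J(\zeta^-)\,\mathbb P_N^-\preceq\mathbb Q_N.\tag{43}$$
By (9) and one more use of (31), the integral $H_u$ of the two window laws is at least $K^{-o(1)}N^{-u/2}\,\mathbb E[\bar J(\mathcal Z_1^-)^u]$, up to a negligible term.

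By (19) we may pass to $\mathbb P_{-1/2}$ and $\mathbb Q$ on $(0,4K]$. There we map each configuration to its first $K$ spacings, which exist except with negligible probability. The image of $\mathbb P_{-1/2}$ is $\preceq P^K_{-1/2}$. The image of $\mathbb Q$ is $\preceq Q^K$, by (7) with $I=[0,\log^2K]$, since this interval is empty only with negligible probability. Together with (17), this gives
$$H_u(P^K_{\nu,m},Q^K)\ge K^{-o(1)}N^{-u/2}\,\mathbb E\big[\bar J(\mathcal Z_1^-)^u\big]-K^{-1}.\tag{44}$$

It remains to evaluate a Gaussian integral. Let $\Sigma_j$ be the covariance operator of $\mathcal Z_j$. By (41) it satisfies $0\le\Sigma_j\le1/4$. For a centred Gaussian variable $z_+$ of variance $\sigma$ one has
$$\mathbb E\,e^{t(z-z_+)^2}=(1-2t\sigma)^{-1/2}\exp\Big(\frac{tz^2}{1-2t\sigma}\Big).$$
Applying this in each eigendirection, with $\mathcal E$ evaluated at the four Gaussian processes, we find
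$$\mathbb E\Big[\big(\mathbb E[e^{t\mathcal E}\mid\mathcal Z_1^-]\big)^u\Big]=\frac{\det(1-2t\Sigma_1)^{(1-u)/2}}{\det\big(1-2t(1+u)\Sigma_1\big)^{1/2}\,\det(1-4t\Sigma_2)^{u/2}}.\tag{45}$$
The continuous version of Szegő's theorem [18] states, for the symbol (41) and fixed $0\le c<1$, that
$$\log\det(1-4c\Sigma_j)=-|I_j|\,\big(\phi(c)+o(1)\big).$$

In particular $\mathbb E\,e^{t'\mathcal E}\le K^C$ for a fixed $t'\in(t,1)$. Since $0\le e^{t\mathcal E}-J\le K^{-B(t'/t-1)}e^{t'\mathcal E}$, we can choose $B$ so that $\mathbb E(e^{t\mathcal E}-J)\le1$. The left-hand side of (45) is then at most $\mathbb E\bar J^u+1\le2\,\mathbb E\bar J^u$, so the cap in (42) costs only a factor of two.

The main term in (44) is therefore at least $K^{o(1)}$ times $K$ to the power
$$-\frac{ud}2+\frac u2(2d-1)\phi(t)-\frac{1-u}2\phi\Big(\frac t2\Big)+\frac12\phi\Big(\frac{t(1+u)}2\Big).$$
We let $t\to1$ and use $\phi(1)=1/2$ and $\phi(1/2)=1/8$. The auxiliary parameter $d$ cancels, and by (37) the limit is $-\psi(u)$. This matches (40), so that
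$$H_u(P^K_{\nu,m},Q^K)=K^{-\psi(u)+o(1)}.\tag{46}$$

### 5.4. The optimal error probability

The function $\psi$ is strictly concave and vanishes at $0$ and $1$. Its maximum lies at $u_*=\sin\varphi_*$, where
$$3\pi^2\cos\varphi_*=4\pi+8\varphi_*.$$
Numerically, $u_*\approx0.755$ and $\psi_*\approx0.0549$. Since $\min(p,q)\le p^{1-u_*}q^{u_*}$, we have $\mathcal O\le H_{u_*}$.

For the converse, fix $b>0$ and consider the probability density $p^{1-u_*}q^{u_*}/H_{u_*}$. By Markov's inequality and (46), it gives the set $\{|\log(q/p)|>b\log K\}$ a mass of at most
$$K^{-\epsilon b}\,\frac{H_{u_*+\epsilon}+H_{u_*-\epsilon}}{H_{u_*}}=K^{-\epsilon b+O(\epsilon^2)+o(1)}.$$
This tends to zero for small fixed $\epsilon$. On the complementary set we have $\min(p,q)\ge K^{-b}p^{1-u_*}q^{u_*}$, so $\mathcal O\ge\frac12K^{-b}H_{u_*}$ for large $K$. As $b$ is arbitrary, we have proved our second main result.

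*For fixed $\nu\ge-1/2$, fixed $N_{\rm f}$ and fixed real masses, equation (46) holds for every fixed $u\in(0,1)$, and*
$$\lim_{K\to\infty}\frac{\log\mathcal O(P^K_{\nu,m},Q^K)}{\log K}=-\psi_*.\tag{47}$$

## 6. Conclusion

The two insensitivities of the level spacings observed in [4] turn out to be of a different nature.

The hard edge is encoded in the spacings, through a reduction of the long-wavelength fluctuations by the factor (35) on every logarithmic scale. The smooth statistics (39) recover this information, and the microscopic arrangement of the eigenvalues does not improve the exponent. The gain is very slow: going by the leading exponent, reducing the error tenfold requires about $10^{18}$ times as many spacings. Since $H_u$ is multiplicative, a fixed number $n_{\rm conf}$ of independent spectra changes the exponent to $n_{\rm conf}\,\psi_*$. For lattice QCD this suggests that additional configurations are far more valuable than additional eigenvalues.

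The topology cannot be determined with arbitrarily small error from the spacings of one spectrum, however many are known. By (15), adding a zero mode acts as a translation by half a mean spacing, up to a reweighting, and spacings do not register a translation.

We have treated only the hard edge in the unitary class. The Gaussian computation suggests the same function $\psi$ for the orthogonal and symplectic classes, because the Dyson index cancels in (35). For unfolded spacings at the soft edge we expect $\tanh(\pi\omega/2)$ to be replaced by $\tanh(3\pi\omega/2)$. Neither expectation is proved here.

## Appendix. The Finite-Size Error in the Window

In the variable $x=N\theta$, the kernel of $\mathbb P_N^-$ is
$$\frac2{\pi N}\sum_{k=0}^{N-1}\cos(t_kx)\cos(t_ky),\qquad t_k=\frac{k+1/2}N.$$
This is a Riemann sum for $\mathcal K_{-1/2}(x,y)=\frac2\pi\int_0^1\cos(tx)\cos(ty)\,dt$. On an interval of length $O(K)$ containing the origin, the $t$-derivative of the rank-one integrand has trace norm $O(K^2)$. The two restricted operators $A_1,A_2$ therefore satisfy $\epsilon=\|A_1-A_2\|_1\le CK^2/N$. The same argument, with $\cos t(x-y)$, applies to $\mathbb Q_N$.

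Two determinantal processes whose kernels are ordered trace class positive contractions can be coupled so that one contains the other [19,20]. Their total variation distance is then at most the difference of the traces. We apply this along the chain of positive contractions
$$A_1\ \ge\ \frac{A_1}{1+\epsilon}\ \le\ \frac{A_1+(A_2-A_1)_+}{1+\epsilon}\ \ge\ \frac{A_2}{1+\epsilon}\ \le\ A_2.$$
The total distance is at most $\epsilon\,(1+\operatorname{tr}A_1+\operatorname{tr}A_2)\le CK^3/N$, which is (19).

## References

[1] M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier (2004).

[2] E. V. Shuryak and J. J. M. Verbaarschot, Nucl. Phys. A **560** (1993) 306.

[3] P. H. Damgaard and S. M. Nishigaki, Phys. Rev. D **63** (2001) 045012.

[4] G. Akemann, V. Gorski and M. Kieburg, *Consecutive level spacings in the chiral Gaussian unitary ensemble: From the hard and soft edge to the bulk*, arXiv:2112.12447.

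[5] F. C. Alcaraz and M. A. Rajabpour, Phys. Rev. Lett. **111** (2013) 017201.

[6] J.-M. Stéphan, *Shannon and Rényi mutual information in quantum critical spin chains*, arXiv:1403.6157.

[7] K. Johansson, Bull. Sci. Math. **112** (1988) 257.

[8] A. Soshnikov, J. Stat. Phys. **100** (2000) 491.

[9] F. Bekerman, T. Leblé and S. Serfaty, Electron. J. Probab. **23** (2018), no. 115.

[10] P. J. Forrester, Forum Math. **18** (2006) 711.

[11] A. I. Bufetov, *Conditional measures of determinantal point processes*, Funct. Anal. Appl. **54** (2020) 7.

[12] L. Molag and M. Stevens, *Universality for conditional measures of the Bessel point process*, arXiv:1904.04349.

[13] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surv. **3** (2006) 206.

[14] H. Chernoff, Ann. Math. Statist. **23** (1952) 493.

[15] C. Charlier, *Exponential moments and piecewise thinning for the Bessel point process*, arXiv:1812.02188.

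[16] M. Poplavskyi and G. Schehr, Phys. Rev. Lett. **121** (2018) 150601.

[17] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press (1958).

[18] M. Kac, Duke Math. J. **21** (1954) 501.

[19] A. Goldman, Ann. Appl. Probab. **20** (2010) 90.

[20] R. Lyons, *Determinantal probability: basic properties and conjectures*, arXiv:1406.2707.
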